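# No Grid for Graphs: Worst-Case Limits of Shared Node Contexts for Multi-Domain Graph Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Foundation models for text and images read every input through one fixed pattern of positions. ReCoG seeks a substitute for graphs: rebuilt node contexts that are consistent across domains and retain the raw neighborhoods. We determine when these goals are compatible in the worst case, up to a constant in an exponent. Raw graphs have degree at most $\Delta$. Contexts form an arbitrary graph of degree at most $k$ that keeps a fraction $p$ of the raw edges within $L$ hops, and the encoder sees $r$ hops. The *sharing cost* $\kappa$ is the best achievable bound on the ratio of target loss to pre-training loss, over all losses determined by the shape of the $r$-hop context. For fixed $p>0$, sufficiently large $\Delta$, and $r\ge31L$, we prove that $\kappa=1$ when $L\ln k\ge\Delta^{5r/L}$, whereas $\kappa=\exp(\Delta^{\Theta(r/L)})$ when $16\ln\Delta\le L\ln k\le\Delta^{cr/L}$ for a constant $c=c(p)>0$. The upper bounds use auxiliary nodes, and the lower bound allows any number of them. For fixed $k$ and large fixed $\Delta$, consistency at depth $r$ therefore requires, and is achievable with, $L=\Theta(r/\ln r)$. Discarding 90% of the raw edges changes only the constants.

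**Keywords:** Graph Foundation Models, Graph Rewiring, Graph Vocabulary, Lower Bounds

## 1 Introduction

A model pre-trained on images meets the same pixel grid in every new dataset, and a language model meets the same token order. Only the content changes. A Graph Foundation Model (GFM) must also cope with a change in the structure over which it computes. This has led to a search for a *graph vocabulary*, a set of structural units shared by all domains [10, 18].

Tong et al. [17] propose to remove the structural change by rebuilding the graph. They observe that deleting 90% of the source edges improves the transfer of several pre-training methods, and their method ReCoG propagates over newly constructed node contexts. They set two requirements: the contexts should be consistent across graphs, and they should retain the structural and neighborhood information of the raw graph. Their analysis gives pairs of regular graphs whose contexts become identical. It leaves open whether any rule can make contexts look alike for all graphs without losing the raw neighborhoods. Such a rule would be the graph counterpart of the pixel grid.

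We answer this question for arbitrary bounded-degree context rules. A raw edge is *retained* if its endpoints are within $L$ hops in the context graph. Contexts are *consistent* if the shape of a node's $r$-hop context has the same distribution in every domain. Two quantities decide the outcome:

$$\rho=r/L,\qquad b=L\ln k .$$

The first is the number of retained raw hops that the encoder is guaranteed to follow. The second is roughly the logarithm of the largest possible $L$-hop neighborhood. Consistency is possible until $\rho$ reaches the order of $\log_\Delta b$. A constant factor later, the worst-case shift between domains is doubly exponential in $\rho$.

The difficulty is that contexts can hide any small piece of raw structure. About $k^{L/2}$ nodes can be placed within $L$ hops of one another, which retains every possible edge among them. Direct counting therefore works only for pieces with $k^{\Theta(L)}$ nodes, and the encoder is guaranteed to see such a piece only when $\rho$ is of order $b$. We reach order $\log b$ by constructing graphs with independent randomness at nested scales. To hide one scale, the contexts must pull its blocks together. This brings the next scale into view, which must then be hidden as well. Eventually the degree bound is violated.

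This paper makes three contributions.

- We construct bounded-degree domains on which, past the threshold, every context graph reveals the domain at all but a small fraction of the raw edges that it retains (Theorem 3).
- We give a padding rule with auxiliary nodes that makes contexts exactly consistent before the threshold. Together these results determine the threshold and the cost beyond it, up to constants in the exponent (Theorem 4).
- We derive the optimal orders of the stretch $L$ and of $\ln\ln k$, and a doubly exponential lower bound on vocabularies of context shapes. All hold for any fixed retained fraction $p>0$ once $\Delta$ is large enough (Corollary 5).

## 2 Related Work

**Graph foundation models.** Mao et al. [10] identify a shared vocabulary as the central problem for GFMs. GFT [18] builds one from computation trees, and ReCoG [17] rebuilds the contexts. Zhu et al. [20] bound the output shift of Lipschitz backbones on dense graphs by a graphon discrepancy. Bechler-Speicher et al. [2] prove trade-offs among particular graph tokenizations, and Loveland et al. [9] relate the edge stretch of a serialization to graph bandwidth. These analyses fix a representation, whereas we optimize over all bounded-degree context rules.

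**Universal host graphs.** The absence of a universal locally finite graph goes back to de Bruijn [13]. Counting arguments exclude universal bounded-degree hosts for coarse embeddings [12, 16] and force large average stretch in a fixed host [4]. Bastide et al. [1] show that a host of small degree containing all $n$-node graphs of bounded degree must be superexponentially large. These are the closest precedents. In our setting the host is chosen after the graph, most edges may be lost, and only local shapes are compared. Our multiscale argument lowers the required depth ratio from order $b$ to the optimal order $\log b$.

**Constructions and proof tools.** Comparing the bits in a node's position with the randomness in its edges is familiar from distance labeling [5]. Our degree reduction adapts the zig-zag product [14] and uses bipartite Ramanujan graphs [11]. Our padding is a free-product construction, related in aim to neighborhood anonymization [19] and to graphs with constant $r$-balls [3]. The new ingredients are the nested random structure and the argument that forces it to contract at every scale.

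## 3 Preliminaries

Graphs are simple and undirected. The parameters $k\ge3$ and $r\ge L\ge1$ are integers, with $\rho=r/L$ and $b=L\ln k$ throughout.

**Context graphs.** A *raw graph* $G=(\mathcal V,\mathcal E)$ is a finite graph with at least one edge and maximum degree at most $\Delta$. A *context graph* for $G$ is any finite graph $H$ of maximum degree at most $k$ whose node set contains $\mathcal V$. Its other nodes are *auxiliary*. A *context rule* assigns a possibly random context graph to every raw graph, with no restriction on computation. The support of ReCoG's context weights is a context graph, with $k$ its maximum degree after symmetrization.

**Retention.** A raw edge $uv$ is *retained* if $\operatorname{dist}_H(u,v)\le L$. Retention is necessary for emulating raw aggregation. To see this, fix $H$ and give the nodes independent attributes of unit variance. An $L$-layer network on $H$ that predicts $\sum_{u:uv\in\mathcal E}x_u$ has mean squared error at least the number of unretained edges at $v$. Explaining a fraction $p$ of the total variance thus requires retaining $p|\mathcal E|$ edges.

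**Views.** The *$r$-view* of a node $v$, or simply its view, is the union of all walks of length at most $r$ from $v$, taken as a rooted graph up to isomorphism. In a context graph it has fewer than $k^{r+1}$ nodes. When attributes are i.i.d., the expected reconstruction loss of an $r$-layer message-passing encoder at $v$ depends only on this view. Conversely, distinct attributes act as identifiers, so an encoder with unrestricted updates can compute any function of the view [8].

**Sharing cost.** Given a rule, let $\mu_G$ be the distribution of the view at a uniform endpoint of a uniform raw edge. Fix $p\in(0,1]$ and consider the rules that retain at least $p|\mathcal E|$ edges of every raw graph in expectation. The *sharing cost* is the infimum of all $\kappa$ for which some such rule and some pre-training distribution $\mu$ on views satisfy

$$\mathbb E_{\mu_G}f\le\kappa\,\mathbb E_\mu f\qquad\text{for every raw graph }G\text{ and every }f:\{\text{views}\}\to[0,1].\tag{1}$$

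A *consistent* rule, meaning one for which $\mu_G$ does not depend on $G$, gives $\kappa=1$.

## 4 Method

We first construct consistent contexts (Section 4.1). We then construct the hard domains (Section 4.2) and reduce their degree (Section 4.3).

### 4.1 Consistent Contexts by Padding

**Padding.** Put $s=\lfloor2\rho\rfloor+1$, and let $\mathcal T$ be the finite set of $s$-views of graphs with maximum degree at most $\Delta$. Start with $G$ as the first *piece*. Each node $v$ has an $s$-view $\tau(v)$ in the piece that created it. At $v$, glue by its root a fresh copy of every member of $\mathcal T\setminus\{\tau(v)\}$, and repeat at all new nodes. In the resulting infinite graph $G^+$, every node lies in exactly one piece of each type in $\mathcal T$.

**Spreading out the edges.** Suppose a graph has maximum degree at most $D$, where $16\ln D\le b$. Put $t=0$ if $D\le k$, and $t=\lceil\ln D/\ln(k-1)\rceil$ otherwise. Root a complete $(k-1)$-ary tree of depth $t$ at each node, and assign the node's edges to distinct leaves. When $t=0$, the edges stay at the node. Replace each edge by a path of length $L-2t$ between its two leaves.

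The *padding rule* applies this operation to $G^+$ with independent uniform leaf assignments. It keeps only the part within $r$ hops of the raw nodes.

### 4.2 Hard Domains with Nested Random Scales

Fix a power of two $R\ge8$ and an integer $J\ge2$. Set

$$N=R^J,\quad q=N^{28},\quad m_j=q^{2^j},\quad \theta=\frac1{4RN},\quad \gamma=\frac{\theta^5}{3N^2}.\tag{2}$$

Then $N\ge64$, $\theta\ge N^{-2}$, $\gamma\ge N^{-13}$, and $\theta q$ is an integer.

**Points and cells.** The random structure $T_j$ has $m_j$ *points*. For each *type* $\sigma\in[R]^j$, it has a partition of the points into *$\sigma$-cells* of size $q$. Cells of different types count as different objects. The structure $T_0$ is a single cell.

To build $T_j$, identify its points with the affine plane over the field of order $m_{j-1}$, and fix $R$ parallel classes of lines. On each line of class $i$, place an independent copy of $T_{j-1}$ through an independent uniform bijection. Cells of type $\sigma$ in that copy receive type $(i,\sigma)$.

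Let $T=T_J$, and call the copies of $T_j$ inside it *level-$j$ blocks*. Each cell belongs to one block at each level. A *flag* is a pair $(w,\sigma)$ of a point and a type, and its cell is the $\sigma$-cell containing $w$.

**Crossings.** Write types as $(\sigma_J,\dots,\sigma_1)$. Two types *split at level $j$* if they agree in all coordinates above $j$ and differ at $j$. A *crossing* $(S,\sigma,\sigma')$ consists of two types that split at some level $j$ and a level-$j$ block $S$ with cells of these types.

In a crossing, the lines of class $\sigma_j$ are *rows* and those of class $\sigma'_j$ are *columns*. Each row meets each column in one point. The $\sigma$-cells partition each row, and the $\sigma'$-cells partition each column. We call $T$ *spread* if, in every crossing, at most $3q$ of the $\sigma'$-cells meet both of any two given distinct rows.

**Signatures.** Fix a positive integer $\ell$ and a view $B$. A *placement* in $B$ consists of a crossing with $m$ points, sets $\mathcal A$ of its $\sigma$-cells and $\mathcal A'$ of its $\sigma'$-cells, and a map $\varphi$ from these cells to the nodes of $B$. A pair $(a,a')\in\mathcal A\times\mathcal A'$ is *near* if $\operatorname{dist}_B(\varphi(a),\varphi(a'))\le2\ell$. The view $B$ is a *signature* of $T$ if some placement satisfies both of the following conditions.

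- **(S1)** Each $a\in\mathcal A$ is near at most $\theta m/q$ cells of $\mathcal A'$.
- **(S2)** More than $\theta q|\mathcal A|+\gamma m$ points of the block lie in both cells of a near pair.

A signature thus has few near pairs, yet they match the random intersections of $T$ far better than chance.

### 4.3 Reducing the Raw Degree

The *incidence graph* of $T$ has the points and cells as nodes and the flags as edges. Its maximum degree is $q$. To lower it, take a power of two $d$ with $4\le d\le N$.

Marcus, Spielman, and Srivastava [11] show that for every $i\ge0$ there is a simple $d$-regular bipartite graph with $2^id$ nodes per side whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$. Call such a graph a *gadget*. For each point $w$, create a set $\mathcal U_w$ of $N$ raw nodes and join it to the $N$ flags of $w$ by a gadget. For each cell $a$, join a set $\mathcal U_a$ of $q$ raw nodes to the $q$ flags of $a$ in the same way.

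The graph $G_d(T)$ consists of these raw nodes only. For each flag with point $w$ and cell $a$, it contains all $d^2$ edges between the flag's gadget neighbors in $\mathcal U_w$ and those in $\mathcal U_a$. The pair $(w,a)$ determines the flag, so $G_d(T)$ is simple, bipartite, and $d^2$-regular.

## 5 Theoretical Analysis

We show that signatures are rare in any fixed collection of views but unavoidable in the contexts of a hard domain. We then derive the sharing cost. Proposition 2 is proved here, and the remaining proofs are in Appendix A.

**Signatures are rare and unavoidable.** The next two statements assume

$$r\ge31\ell,\qquad (r+1)\ln k\le2^J.\tag{3}$$

**Lemma 1 (Rarity).** *The structure $T$ is spread with probability at least $1/2$. Conditional on this event, each fixed view is a signature with probability at most $e^{-q}$.*

Now fix a spread $T$ and a graph $H$ of maximum degree at most $k$. Let $\psi$ map points and cells to nodes of $H$, injectively on cells. We measure distances between points and cells through $\psi$. A flag is *short* if its point and cell are within distance $\ell$. A cell is *ordinary* if some node of $H$ within distance $\ell$ of it has a view that is not a signature.

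**Proposition 2 (Forced contraction).** *At most a fraction $2/R$ of the flags are short and have an ordinary cell.*

*Proof.* Call a cell *$j$-heavy* if at least $\theta m_j/q$ cells of its level-$j$ block are within distance $2\ell$ of it. Every cell is $0$-heavy, since it counts itself. No cell is $J$-heavy, because $\psi$ is injective on cells and

$$\theta m_J/q\ge q^{2^J-2}\ge e^{2^J}\ge k^{r+1}.$$

*Step 1: reduction to one crossing.* Call a short flag $(w,\sigma)$ *isolated* if there is a level $j$ such that no type $\sigma'$ splitting from $\sigma$ at level $j$ makes $(w,\sigma')$ short. For fixed $w$, regard the types as the leaves of a complete $R$-ary tree. Every isolated flag lies below an internal node that has short leaves below exactly one child. The highest such nodes have disjoint subtrees, and at most a fraction $1/R$ of the leaves of each subtree are short. Hence at most a fraction $1/R$ of all flags are isolated.

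For a level-$j$ crossing $(S,\sigma,\sigma')$, put $n=m_{j-1}$ and $m=m_j=n^2$. Let $\mathcal P$ be the set of points $w\in S$ such that

- both $(w,\sigma)$ and $(w,\sigma')$ are short, and
- the $\sigma$-cell of $w$ is ordinary and $(j-1)$-heavy, but not $j$-heavy.

We will prove that

$$|\mathcal P|\le4\theta m.\tag{4}$$

This suffices. A non-isolated short flag with an ordinary cell is counted in some set $\mathcal P$, at the first level where its cell is not heavy. There are fewer than $N^2$ ordered pairs of distinct types, and the blocks for each pair partition the $m_J$ points. So these flags form at most a fraction $4\theta N=1/R$ of all $Nm_J$ flags.

*Step 2: each row has few clusters.* In each row, choose a maximal set of $\sigma$-cells that meet $\mathcal P$ and have pairwise distances greater than $4\ell$. Call them *leaders*. The row is a level-$(j-1)$ block with at most $Nn/q$ cells. Each leader has at least $\theta n/q$ of these within distance $2\ell$, and these sets are disjoint. There are therefore at most $N/\theta$ leaders per row and $Nn/\theta$ in total. Assign each $\sigma$-cell meeting $\mathcal P$, together with its points in $\mathcal P$, to a leader of its row within distance $4\ell$.

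*Step 3: few balls cover most of $\mathcal P$.* Two leaders are *linked* if they have distinct assigned points in a common $\sigma'$-cell. Linked leaders are within distance $4\ell+2\ell+2\ell+4\ell=12\ell$. Put $\eta=\theta^3/(3N)$, and call a leader *major* if it is linked to at least $\eta n$ leaders.

Set aside the points of $\mathcal P$ whose $\sigma'$-cell contains fewer than $\theta q$ other points of $\mathcal P$. There are at most $\theta q\cdot m/q=\theta m$ of them.

Consider a leader that is not major. Count the pairs $(w,w')$ of distinct points of $\mathcal P$ in a common $\sigma'$-cell, with $w$ assigned to this leader. The point $w'$ is in another row and is assigned to a linked leader, so it lies in one of fewer than $\eta n$ rows. Since $T$ is spread, each such row contributes at most $3q$ pairs. Each $w$ that was not set aside contributes at least $\theta q$ pairs. Thus the leader has at most $3\eta n/\theta$ such points. Summing over leaders gives at most $3N\eta m/\theta^2=\theta m$ points. All but $2\theta m$ points of $\mathcal P$ are therefore assigned to major leaders.

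Choose a maximal family $z_1,\dots,z_M$ of major leaders whose sets of linked leaders are pairwise disjoint. Then

$$M\le\frac{Nn/\theta}{\eta n}=\frac{3N^2}{\theta^4}=\frac\theta\gamma .$$

Every major leader shares a linked leader with some $z_i$, so it is within distance $24\ell$ of that $z_i$. Partition the cells assigned to major leaders into sets $\mathcal A_1,\dots,\mathcal A_M$, with every cell of $\mathcal A_i$ within distance $28\ell$ of $z_i$.

*Step 4: each ball accounts for few points.* Let $\mathcal P_i$ be the points of $\mathcal P$ whose $\sigma$-cell is in $\mathcal A_i$, and let $\mathcal A_i'$ be their $\sigma'$-cells. Since $z_i$ is ordinary, some node $v_i$ within distance $\ell$ of it has a view $B$ that is not a signature.

The cells of $\mathcal A_i$ are within distance $29\ell$ of $v_i$. The two cells of any point in $\mathcal P_i$ are joined by a path of length at most $2\ell$, and this path lies in $B$ because $r\ge31\ell$. So $\psi$ defines a placement of $\mathcal A_i\cup\mathcal A_i'$ in $B$ in which every point of $\mathcal P_i$ gives a near pair.

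Distances in $B$ are at least those in $H$, and no cell of $\mathcal A_i$ is $j$-heavy. Hence (S1) holds. Then (S2) must fail, which gives $|\mathcal P_i|\le\theta q|\mathcal A_i|+\gamma m$. Summing yields $\sum_i|\mathcal P_i|\le\theta m+M\gamma m\le2\theta m$. Together with Step 3, this proves (4). ∎

**Retained edges reveal the domain.** Choosing the parameters and transferring Proposition 2 to bounded degree gives the main lower bound.

**Theorem 3 (Domain signatures).** *For every $\varepsilon\in(0,1]$ there are $c>0$ and $\Delta_0$ with the following property. Suppose $\Delta\ge\Delta_0$, $\rho\ge31$, and $b\le\Delta^{c\rho}$. Then there is a random pair $(G,\mathcal S)$, consisting of a bipartite raw graph and a set of views, such that:*

1. *Every fixed view belongs to $\mathcal S$ with probability at most $\exp(-\Delta^{c\rho})$.*
2. *For every outcome and every context graph for $G$, at most $\varepsilon|\mathcal E|$ raw edges are retained and have an endpoint whose view is outside $\mathcal S$.*

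The context graph is chosen after $G$, so the theorem covers learned and attribute-dependent rules. It uses only the shape of a view. Adding edge weights, context types, or positional encodings to the views cannot make the domains harder to distinguish.

**The cost of sharing.** The padding rule shows that the range of Theorem 3 is optimal up to the constant in the exponent.

**Theorem 4 (Threshold for shared contexts).** *For every $p\in(0,1]$ there are $c>0$ and $\Delta_0$ such that the following hold for $\Delta\ge\Delta_0$ and $\rho\ge31$.*

1. *If $b\ge\Delta^{5\rho}$, the padding rule retains every edge and is consistent, so $\kappa=1$.*
2. *If $b\ge16\ln\Delta$, then $\kappa\le\exp(\Delta^{5\rho})$.*
3. *If $b\le\Delta^{c\rho}$, then $\kappa\ge\exp(\Delta^{c\rho})$. This remains true if an additive error $p/4$ is allowed in (1).*

Part 2 is achieved by merely spreading out the raw edges. Past the threshold, no context rule improves on this by more than a constant factor in $\ln\ln\kappa$, even if it discards 90% of the edges.

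**Corollary 5 (Consequences for GFMs).**

1. *Vocabulary. Under the hypotheses of Theorem 3, let $\mathcal W$ contain fewer than $\exp(\Delta^{c\rho})$ views. There is a raw graph such that, in each of its context graphs, at most $\varepsilon|\mathcal E|$ retained edges touch a node whose view is in $\mathcal W$.*
2. *Stretch. Fix $p$, $k$, and $\Delta\ge\Delta_0(p)$. As $r\to\infty$, the least $L$ that admits a consistent rule retaining a fraction $p$ of the edges is $\Theta(r/\ln r)$.*
3. *Context size. Fix $p$, and let $L=1$, $\Delta\ge\Delta_0(p)$, and $r\ge31$. The least $k$ that admits such a rule satisfies $\ln\ln k=\Theta(r\ln\Delta)$.*

The pixel grid has constant degree and constant stretch, and it is consistent at every depth. Part 2 shows that no context rule for general bounded-degree graphs has all three properties.

**Scope.** These are worst-case results with large constants. They make no prediction for ReCoG's two-layer encoder on its benchmarks. They limit guarantees that hold for all losses, and a particular encoder may still transfer by ignoring the structure that identifies the domain.

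Restricted graph families can also escape. A bounded-degree planar graph splits into components of bounded size after a small fraction of its edges is deleted [7]. Padding these components to equal cliques gives consistency at every depth.

Finally, each raw node has one position in our model, so serializations that repeat a node at unconnected positions are not covered. If all copies lie within $L$ hops of one representative, the results apply with $3L$ in place of $L$.

## 6 Conclusion

We asked whether rebuilt node contexts can look the same across graph domains while keeping raw neighbors close. For general graphs of sufficiently large bounded degree, with auxiliary nodes allowed, this is possible precisely up to a depth ratio $r/L$ of order $\log_\Delta(L\ln k)$. A constant factor beyond it, the worst-case sharing cost and the required vocabulary are doubly exponential in $r/L$. Deleting a fixed fraction of the edges changes neither order. At such depths, a useful transfer guarantee must restrict the graphs, the encoder, or the task.

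## A Supplementary Proofs

**Rarity, Lemma 1.** By (2), $\ln(N^2m_J)=(2+28\cdot2^J)\ln N\le q/4$. Fix a level-$j$ crossing, and put $n=m_{j-1}$ and $m=n^2$. Condition on the copies of $T_{j-1}$ assigned to its lines, and name the cells by their identities in these copies. The $2n$ bijections for the rows and columns remain independent and uniform.

Fix two distinct rows. In each column, their two points share a $\sigma'$-cell with probability $(q-1)/(n-1)\le q/n$, independently across columns. The number $X$ of such columns satisfies

$$\Pr(X>3q)\le e^{-3q}\,\mathbb Ee^X\le e^{(e-4)q}\le e^{-q}.$$

For each pair of types there are $m_J/m$ blocks, each with at most $m$ pairs of rows. So $T$ fails to be spread with probability at most $N^2m_Je^{-q}\le1/2$.

Now fix a view $B$ and a placement for this crossing that satisfies (S1). This condition does not depend on the bijections. A $\sigma$-cell and a $\sigma'$-cell can meet only at the intersection of their row and column, and they do so with probability $(q/n)^2=q^2/m$. The count $Y$ in (S2) therefore has

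$$\mathbb EY\le|\mathcal A|\cdot\frac{\theta m}q\cdot\frac{q^2}m=\theta q|\mathcal A|.$$

A transposition in one bijection changes $Y$ by at most $2$. Exposing the $2m$ values of the bijections one at a time gives a martingale with differences at most $2$. Azuma's inequality [15] then bounds the probability of (S2) by $\exp(-\gamma^2m/16)$.

Each of the $2m/q$ cells is either omitted or mapped to a node of $B$, which leaves at most $k^{r+1}\le e^N$ choices per cell. Since $2N/q=2N^{-27}\le\gamma^2/32$, there are at most $\exp(\gamma^2m/32)$ placements for the crossing. As $m\ge q^2$, the crossing makes $B$ a signature with probability at most $\exp(-\gamma^2q^2/32)\le e^{-2q}$.

There are at most $N^2m_J\le e^{q/4}$ crossings. After conditioning on $T$ being spread, the probability that $B$ is a signature is at most $2e^{-7q/4}\le e^{-q}$. ∎

**Parameters and part 1 of Theorem 3.** Choose a power of two $R>2^{17}/\varepsilon^5$, and put

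$$\beta=\varepsilon^2/64,\qquad c=1/(8\cdot10^6\log_2R).$$

Let $d$ be the largest power of two with $d^2\le\Delta$. Choose $\Delta_0$ so that $\Delta\ge\Delta_0$ implies

$$\Delta\ge R^{56},\qquad\Delta^c\ge2,\qquad d\ge\max\{R,\Delta^{1/4}\},\qquad\sqrt d\ge16/\beta^2.$$

*Case A: $31\le\rho<56000$.* Let $J$ be maximal with $R^{28J}\le\Delta$. Put $\ell=L$, and let $G$ be the incidence graph of $T$. Then $J\ge2$, the maximum degree is $q\le\Delta$, and $N>\Delta^{1/28}/R\ge\Delta^{1/56}$.

*Case B: $\rho\ge56000$.* Put $h=\lfloor\rho/124\rfloor-1$, so that $h\ge\rho/250\ge224$. Let $J$ be maximal with $R^{28J}\le d^{h/2}$. Put $\ell=4(h+1)L$ and $G=G_d(T)$. Then $N>d^{h/56}/R\ge d^{h/112}\ge d^2$. In particular, $J\ge2$, $N\ge d$, and $N\ge\Delta^{\rho/112000}$.

In both cases $r\ge31\ell$ and $N\ge\Delta^{\rho/(4\cdot10^6)}$. Since $2\rho\le2^\rho\le\Delta^{c\rho}$,

$$(r+1)\ln k\le2\rho b\le\Delta^{2c\rho}\le N^{1/\log_2R}=2^J.$$

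Thus (3) holds. Draw $T$ conditioned on being spread, and let $\mathcal S$ be its set of signatures. Lemma 1 and $q\ge\Delta^{c\rho}$ give part 1. ∎

**Part 2 of Theorem 3.** Fix a context graph $H$. Call a raw edge *bad* if it is retained and has an endpoint whose view is outside $\mathcal S$.

In Case A, take $\psi$ to be the identity. A bad edge is a short flag with an ordinary cell, so Proposition 2 bounds the bad fraction by $2/R\le\varepsilon$.

In Case B, suppose that more than $\varepsilon|\mathcal E|$ edges are bad. Let $F$ be the number of flags, so that $G$ has $2F$ nodes and $d^2F$ edges. We construct a map $\psi$ that contradicts Proposition 2.

*Anchors.* Call a flag *active* if at least $\varepsilon d^2/2$ of its $d^2$ edges are bad. At least $\varepsilon F/2$ flags are active. Consider the graph formed by the bad edges of one active flag $f$, with point $w$ and cell $a$. Its nodes of degree below $\varepsilon d/4$ touch fewer than $\varepsilon d^2/2$ edges. So some bad edge $xy$ has both endpoints of degree at least $\varepsilon d/4$. Call $x$ the *anchor* of $f$.

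The bad edges at $x$ and $y$ are retained. Hence $f$ has at least $\varepsilon d/4$ gadget neighbors in each of $\mathcal U_w$ and $\mathcal U_a$ within distance $2L$ of its anchor in $H$. *Mark* the gadget edges to these neighbors. Also, some node within distance $L$ of the anchor has a view outside $\mathcal S$.

*Pruning.* Repeatedly delete any raw node with fewer than $\beta d$ marked edges, and any active flag with fewer than $\varepsilon d/8$ marked edges in one of its two gadgets. Each deletion removes the incident marked edges. Deletions of raw nodes remove at most $2\beta dF$ marked edges in total. Each deleted flag has lost at least $\varepsilon d/8$ edges through such deletions. So at most $16\beta F/\varepsilon=\varepsilon F/4$ active flags are deleted, and at least $\varepsilon F/4$ survive. In every gadget, the surviving marked graph has minimum degree at least $\beta d$.

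*Expansion.* Consider a gadget with $g\in\{N,q\}$ nodes per side. Let $\mathcal X$ be a nonempty set of surviving nodes on one side, and let $\mathcal Y$ be its neighborhood in the surviving marked graph. The expander mixing lemma [6] gives

$$\beta d|\mathcal X|\le\frac{d|\mathcal X||\mathcal Y|}g+2\sqrt{d|\mathcal X||\mathcal Y|}.$$

If $|\mathcal Y|<\beta g/2$, this implies $|\mathcal Y|\ge\beta^2d|\mathcal X|/16\ge\sqrt d\,|\mathcal X|$. Therefore

$$|\mathcal Y|\ge\min\{\beta g/2,\ \sqrt d\,|\mathcal X|\}.$$

Start from a surviving flag and iterate. Since $d^{h/2}\ge q\ge g$, the sets reached after $h$ and after $h+1$ steps both have size at least $\beta g/2$. One of them consists of raw nodes. Each step moves a distance of at most $2L$ in $H$, with flags represented by their anchors. Thus at least a fraction $\beta/2$ of each of $\mathcal U_w$ and $\mathcal U_a$ lies within distance $2(h+1)L=\ell/2$ of the flag's anchor.

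*Choosing representatives.* Choose all $\psi(w)\in\mathcal U_w$ and $\psi(a)\in\mathcal U_a$ independently and uniformly. This map is injective. With probability at least $\beta^2/4$, both representatives of a given surviving flag are within distance $\ell/2$ of its anchor. The flag is then short, and its cell is ordinary because $\ell/2+L\le\ell$. For some $\psi$, the fraction of all flags with these two properties is at least

$$\frac\varepsilon4\cdot\frac{\beta^2}4=\frac{\varepsilon^5}{2^{16}}>\frac2R .$$

This contradicts Proposition 2. ∎

**Upper bounds in Theorem 4.** Assume $\Delta\ge32$. We first check the spreading operation of Section 4.1. If $D>k$, then $16\ln D\le L\ln k$ forces $L>16$. Since $k-1\ge\sqrt k$, we have $t\le L/8+1\le L/4$. In all cases, the connecting paths have length at least $L/2$. The result has maximum degree at most $k$ and retains every edge.

A walk of length $r$ from an original node fully traverses at most $\lfloor2\rho\rfloor=s-1$ connecting paths. Its $r$-view is therefore determined by its $s$-view before the operation, together with the leaf assignments at nodes within distance $s-1$.

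An $s$-view of maximum degree at most $\Delta$ has fewer than $\Delta^{s+1}$ nodes. Even with ordered adjacency lists, it is described by a table of $\Delta^{s+2}$ entries, each a node index or a blank. The number of such tables is at most

$$(\Delta^{s+1})^{\Delta^{s+2}}\le\exp(\Delta^{2s+3}).\tag{5}$$

For part 2, apply the operation to $G$ with $D=\Delta$, assigning the $i$-th edge at each node to the $i$-th leaf. By (5), at most $\exp(\Delta^{2s+3})\le\exp(\Delta^{5\rho})$ views occur at raw nodes over all raw graphs. The uniform distribution on these views satisfies (1) with $\kappa$ equal to their number.

For part 1, the maximum degree of $G^+$ is at most $D=\Delta|\mathcal T|$. By (5), $16\ln D\le\Delta^{2s+4}\le\Delta^{5\rho}\le b$, so the operation applies. It remains to show that all nodes of all padded graphs have the same $s$-view.

The pieces are glued in a tree pattern. We prove the following claim by induction on $i\le s$. Take nodes $v,v'$ in any padded graphs. Either exclude no piece, or exclude one piece at each node, where the two excluded pieces have the same $i$-view at $v$ and $v'$. Then the $i$-views of $v$ and $v'$ through their remaining pieces are isomorphic.

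The claim is trivial for $i=0$. For $i\ge1$, each node lies in one piece of every type, so the remaining pieces at $v$ and $v'$ have the same multiset of $i$-views. Match these pieces and choose isomorphisms of their $i$-views. Let $u$ be at distance $e$ from $v$ in one of them, where $1\le e\le i$, and let $u'$ be its image. The $(i-e)$-view of $u$ within the piece is contained in the piece's $i$-view at $v$, so it equals that of $u'$. Apply the induction hypothesis at $u,u'$ with radius $i-e$ and these pieces excluded. The parts attached at different nodes are disjoint, so the isomorphisms combine. This proves the claim.

Taking $i=s$ with no excluded piece shows that all $s$-views agree. The leaf assignments are independent and uniform, so the $r$-view has the same distribution at every raw node of every raw graph. The final truncation changes neither these views nor retention. ∎

**Lower bound in Theorem 4.** Apply Theorem 3 with $\varepsilon=p/2$, obtaining a constant $c'$, and put $c=c'/2$. Fix a rule and a distribution $\mu$. Part 1 gives $\mathbb E\,\mu(\mathcal S)\le\exp(-\Delta^{c'\rho})$, so some outcome $(G,\mathcal S)$ has $\mu(\mathcal S)\le\exp(-\Delta^{c'\rho})$.

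The rule retains at least $p|\mathcal E|$ edges in expectation. By part 2, the expected number of edges with both endpoint views in $\mathcal S$ is then at least $p|\mathcal E|/2$. Hence $\mu_G(\mathcal S)\ge p/2$. Taking $f=\mathbf 1_{\mathcal S}$ in (1), even with additive error $p/4$, gives

$$\kappa\ge\frac p4\exp(\Delta^{c'\rho})\ge\exp(\Delta^{c\rho})$$

after enlarging $\Delta_0$. ∎

**Consequences in Corollary 5.** For part 1, Theorem 3 gives $\mathbb E|\mathcal S\cap\mathcal W|<1$. Choose an outcome with $\mathcal S\cap\mathcal W=\varnothing$ and apply its second conclusion.

For part 2, let $r$ be large. If $L=\lceil10r\ln\Delta/\ln r\rceil$, then $\rho\ge31$ and $\Delta^{5\rho}\le\sqrt r\le b$, so a consistent rule exists. If $L\le cr\ln\Delta/(2\ln r)$, then $\rho\ge31$ and $\Delta^{c\rho}\ge r^2\ge b$, so $\kappa>1$ and no consistent rule exists.

For part 3, put $\rho=r$ and $b=\ln k$ in Theorem 4. A consistent rule exists when $\ln k\ge\Delta^{5r}$, and none exists when $\ln k\le\Delta^{cr}$. ∎
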